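# Unambiguous programmable discrimination with separated program ports

Claude

*Autonomous unpublished manuscript*

**Abstract.** A programmable discriminator receives $n$ copies of each of two unknown pure states, and $m$ copies of a data state that it must match with one of them. The known optimal unambiguous machines measure the three ports jointly. We ask whether the two programs need to be brought together at all. For even $m$, in any dimension, they do not: it is optimal to send half of the data to each program and run an ordinary state comparison there. We then determine how far this fact extends when the states are known to lie on an irreducible projective variety. It holds for every Hermitian symmetric family with its uniform prior, including product states, Slater determinants and fermionic Gaussian states. For all these families we obtain the optimal inconclusive probability as a closed product, for even and odd $m$. For odd $m$ no separable machine is optimal. For any other family, or any other continuous positive prior density, no separable machine is optimal once $n$ and $m$ are large and comparable.

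## I. Introduction

Two nonorthogonal quantum states cannot be told apart in every run of an experiment. Errors can nevertheless be avoided by admitting an inconclusive answer, and the task is then to make this answer as rare as possible [1]. The best measurement depends on the two states, so their classical description has to be built into the apparatus.

A programmable discriminator dispenses with this description [2]. It receives $n$ copies of each candidate at two program ports, and $m$ copies of the state to be identified at a data port. The optimal unambiguous machine has been found for one data copy in any dimension [3], for many copies of qubits [4,5], and for many copies of qudits [6,7]. One decomposes the input into irreducible representations and discriminates a pair of pure states in each block [8]. The result is a joint measurement on all $2n+m$ systems, whose performance is a sum over blocks.

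For qubits, Sentís, Bagan, Calsamiglia and Muñoz-Tapia [5] evaluated this sum and found the inconclusive probability

$$P^{?}=1-\frac{nm}{(n+1)(m+2)}. \tag{1}$$

They also showed that the problem becomes discrimination of known states as $n\to\infty$, and state comparison as $m\to\infty$. Now, the optimal comparison of $k$ copies of one qubit state with $l$ copies of another is inconclusive with probability $1-kl/[(k+1)(l+1)]$ [9,10]. This is Eq. (1) for $k=n$ and $l=m/2$, with no limit taken. The coincidence raises the question that we address here. If the two programs are kept in distant laboratories, can one send part of the data to each and lose nothing?

The closest earlier work concerns optical coherent states. Sedlák *et al.* [11] divide the data on a beam splitter and compare each part with one program, and they prove this scheme optimal among those built from linear optics and photodetectors. For qudits, the connection with comparison has been drawn in the limit $m\to\infty$ [5,7]. Locality has been studied across other cuts, namely between the two halves of bipartite states [12], and between the programs and a single data copy in the minimum error approach [13]. To our knowledge, the cut between the two programs has not been considered.

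We first find the best machine that is separable across this cut. It consists of two independent comparisons. We show that for even $m$ it is also optimal among all machines, even those that are told the overlap of the programs. The proof needs no recoupling coefficients, and it applies whenever the possible states form a Hermitian symmetric space. It leads to a product formula that extends Eq. (1) to all such families.

We also prove two converses. An unequal division of the data is never optimal, so separating the programs always has a cost when $m$ is odd. And if separable machines are optimal for arbitrarily large, comparable $n$ and $m$, then the family must be symmetric and the prior uniform. The coincidence in Eq. (1) thus characterizes Hermitian symmetric spaces among projective varieties.

Section II treats separable machines, and Sec. III solves the problem for symmetric families. The converses are proved in Secs. IV and V. Conclusions follow, and two appendices contain the longer calculations.

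## II. Separable machines

We begin with the notation. The states belong to a known *family* $X\subset\mathbb P(\mathcal H)$, $\mathcal H=\mathbb C^d$, by which we mean an irreducible complex projective variety of positive dimension. The usual problem is $X=\mathbb P(\mathcal H)$. We use three standard consequences of irreducibility:

- If a product of polynomials vanishes on $X\times X$, then one of the factors does.
- A polynomial that vanishes on a nonempty open subset of $X$ vanishes on $X$.
- The smooth points form a connected dense open subset of $X$.

We write $\psi^k$ for $|\psi\rangle^{\otimes k}$ and $[v]$ for $|v\rangle\langle v|$, and we omit tensor product signs between vectors. Points of $X$ are represented by unit vectors, except in charts. Let $S_k$ be the span of the vectors $\psi^k$ with $\psi\in X$, let $P_k$ be its projector, and let $d_k=\dim S_k$. Vectors in $S_k$ are permutation invariant, and $S_{k+l}\subset S_k\otimes S_l$.

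The programs $\psi_1,\psi_2$ enter the ports $A,C$, and the data enter $B$, with $n,m\ge1$. The programs are drawn independently from a prior $\mu$ whose support is $X$, and the data equal either one with probability $1/2$. The states to be discriminated are

$$\sigma_i=\int d\mu(\psi_1)\,d\mu(\psi_2)\,[\psi_1^n\,\psi_i^m\,\psi_2^n],\qquad i=1,2, \tag{2}$$

and their supports are

$$W_1=S_{n+m}\otimes S_n,\qquad W_2=S_n\otimes S_{n+m}. \tag{3}$$

The unitary $\Theta$ that reverses the order of all the systems exchanges $\sigma_1$ and $\sigma_2$. A *machine* is a POVM $\{M_1,M_2,M_?\}$ with $M_1\sigma_2=M_2\sigma_1=0$. Its inconclusive probability is $(q_1+q_2)/2$, where $q_i=\operatorname{tr}M_?\sigma_i$. The minimum over all machines is $P^?$.

Now divide the data into parts $B_1$ and $B_2$ of $m_1$ and $m_2$ copies. One laboratory holds $AB_1$ and the other holds $B_2C$. We call a machine *separable* for this splitting if $M_1$ and $M_2$ are sums of terms $[\alpha]\otimes[\beta]$, with $\alpha$ a vector on $AB_1$ and $\beta$ a vector on $B_2C$. This includes everything that can be done by local operations and classical communication.

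The simplest example is the *split comparator*. Each laboratory tests whether its systems lie in $S_{n+m_i}$, and a failed test rules out the program it holds:

$$\begin{aligned}M_1&=\mathbb 1\otimes(\mathbb 1-P_{n+m_2}),\\ M_2&=(\mathbb 1-P_{n+m_1})\otimes P_{n+m_2},\\ M_?&=P_{n+m_1}\otimes P_{n+m_2}\equiv E.\end{aligned} \tag{4}$$

Define

$$\phi_h(\psi,\chi)=\|P_{n+h}\,\psi^n\chi^h\|^2, \tag{5}$$

and let $\bar\phi_h$ be its average over the prior. The split comparator has $q_1=\bar\phi_{m_2}$ and $q_2=\bar\phi_{m_1}$.

Let us show that *for every splitting and every input, no separable machine succeeds more often than the split comparator.* We look at the individual product vectors, in the spirit of Ref. [14]. Each term $[\alpha]\otimes[\beta]$ of $M_1$ annihilates $W_2$, so

$$\langle\alpha|\psi_1^n\psi_2^{m_1}\rangle\,\langle\beta|\psi_2^{m_2+n}\rangle=0 \tag{6}$$

for all $\psi_1,\psi_2\in X$. One of the two factors must vanish identically. If it is the first, then $\alpha\perp S_n\otimes S_{m_1}$, and the term annihilates every possible input. We drop all such terms. In the others $\beta\perp S_{n+m_2}$, so their sum is supported on the range of $\mathbb 1\otimes(\mathbb 1-P_{n+m_2})$. The sum is at most $\mathbb 1$, and therefore it is at most this projector. In the same way $M_2$ is bounded on all inputs by $(\mathbb 1-P_{n+m_1})\otimes\mathbb 1$. The split comparator attains both bounds.

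The best separable machine for a given splitting thus has inconclusive probability

$$P^{\rm sep}=\tfrac12\left(\bar\phi_{m_1}+\bar\phi_{m_2}\right). \tag{7}$$

It remains to decide when this equals $P^?$.

## III. Symmetric families

Let $G$ be the compact group of unitaries that preserve $X$. We call $X$ *symmetric* if it is smooth and, for every $x\in X$, some element of $G$ fixes $x$ and acts as $-1$ on the tangent space at $x$. With the Fubini–Study metric, $X$ is then a compact Hermitian symmetric space [15].

For $X=\mathbb P(\mathcal H)$ the required unitary is $2[x]-\mathbb 1$. For product states it is a product of such reflections, and for spin coherent states it is a rotation by $\pi$. For Slater determinants one changes the sign of the empty modes. For fermionic Gaussian states of fixed parity one applies $i^{\hat N}$, where $\hat N$ counts the quasiparticles above $x$.

The reflection at the midpoint of a geodesic exchanges its ends. Hence any two points of a symmetric family are exchanged by an element of $G$. It follows that every $G$-invariant function on $X\times X$ is symmetric in its two arguments. Averaging over $G$ shows that every $G$-invariant distribution on $X\times X$ is symmetric too.

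We now prove that *for a symmetric family and $m=2h$, the split comparator with $m_1=m_2=h$ is optimal among all machines. This holds if $\mu$ is uniform, and more generally if $\mu\times\mu$ in Eq. (2) is replaced by any $G$-invariant distribution of the pair of programs.*

Put $a=n+h$. For $x,y\in X$ consider the diagonal elements

$$F_i(x,y)=\langle x^ay^a|\sigma_i|x^ay^a\rangle .$$

The distribution of the programs is symmetric, so $\sigma_2=\Theta\sigma_1\Theta$, and

$$F_2(x,y)=F_1(y,x). \tag{8}$$

But $F_1$ is $G$-invariant, and hence symmetric. Therefore $F_1=F_2$.

Take a holomorphic chart $u\mapsto\psi(u)$ of unnormalized vectors. The matrix element of $\sigma_1-\sigma_2$ between $\psi(w)^a\psi(w')^a$ and $\psi(u)^a\psi(u')^a$ is antiholomorphic in $(w,w')$ and holomorphic in $(u,u')$. It vanishes when the two pairs coincide, so it vanishes identically. These vectors span $S_a\otimes S_a$, which is the range of $E$. We conclude that

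$$E\sigma_1E=E\sigma_2E\equiv\omega. \tag{9}$$

In words, an inconclusive result leaves no information about the data label.

Every machine satisfies $\sqrt{\sigma_1}M_?\sqrt{\sigma_2}=\sqrt{\sigma_1}\sqrt{\sigma_2}$. The Cauchy–Schwarz inequality then gives the fidelity bound [16]

$$\|\sqrt{\sigma_1}\sqrt{\sigma_2}\|_1\le\sqrt{q_1q_2}\le\tfrac12(q_1+q_2). \tag{10}$$

By Eq. (9) there are polar decompositions $E\sqrt{\sigma_i}=\sqrt\omega\,U_i$ with unitary $U_i$. Since the split comparator is a machine,

$$\sqrt{\sigma_1}\sqrt{\sigma_2}=\sqrt{\sigma_1}E\sqrt{\sigma_2}=U_1^\dagger\,\omega\,U_2 .$$

The left side of Eq. (10) is thus $\operatorname{tr}\omega$. This is the inconclusive probability of the split comparator, and the proof is complete.

Let us compute this probability for the uniform prior. The identity component of $G$ acts transitively on $X$, and its complexification preserves $X$. By Borel's fixed point theorem, $X$ contains a highest weight vector $o$, say of weight $\lambda$. The space $S_k$ is spanned by the orbit of $o^k$, so it is irreducible with highest weight $k\lambda$. Schur's lemma gives $\int d\psi\,[\psi^k]=P_k/d_k$, and Weyl's formula gives

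$$d_k=\prod_\alpha\left(1+\frac k{c_\alpha}\right),\qquad c_\alpha=\frac{\langle\varrho,\alpha\rangle}{\langle\lambda,\alpha\rangle}. \tag{11}$$

Here $\varrho$ is half the sum of the positive roots, and $\alpha$ runs over the positive roots not orthogonal to $\lambda$. We use Eq. (11) to define $d_k$ for half-integer $k$ as well.

Since $P_{n+h}\le P_n\otimes P_h$, we have $\bar\phi_h=d_{n+h}/(d_nd_h)$. Hence

$$P^?=\frac{d_{n+m/2}}{d_n\,d_{m/2}}=\prod_\alpha\left[1-\frac{nm}{(n+c_\alpha)(m+2c_\alpha)}\right]. \tag{12}$$

We have derived this for even $m$. In Appendix A we prove that *Eq. (12) gives the optimal inconclusive probability for odd $m$ as well.* The numbers $c_\alpha$ for the main examples are as follows.

| Family | Numbers $c_\alpha$ |
|---|---|
| All states of $\mathbb C^d$ | $1,2,\dots,d-1$ |
| Spin-$j$ coherent states | $1/(2j)$ |
| Product states | The lists of all the factors, joined |
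| Slater determinants, $k$ fermions in $\ell$ modes | $i+j-1$, for $1\le i\le k$, $1\le j\le \ell-k$ |
| Gaussian states of $\ell$ fermionic modes, fixed parity | $i+j$, for $0\le i<j\le\ell-1$ |

It is worth spelling out the case of qudits. The sum over Young diagrams of Ref. [6], for equal programs and equal a priori probabilities, becomes

$$P^?=\prod_{j=1}^{d-1}\left[1-\frac{nm}{(n+j)(m+2j)}\right], \tag{13}$$

and $d=2$ gives Eq. (1). For $n=1$ and $m=2$, the optimal machine in any dimension is just a pair of swap tests.

The pairs of qudit states with a given overlap form a single orbit of $G$. Our proof applies to this orbit, so knowing the overlap does not help. For $m=2h$, the optimal inconclusive probability at a given overlap is the comparison formula of Ref. [10],

$$\phi_h(\psi_1,\psi_2)=\binom{n+h}{n}^{-1}\sum_k\binom nk\binom hk|\langle\psi_1|\psi_2\rangle|^{2k}. \tag{14}$$

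Finally, Eq. (12) is invariant under the exchange of $n$ and $m/2$. It tends to $1/d_{m/2}$ as $n\to\infty$, and to $1/d_n$ as $m\to\infty$. The two limits obtained separately in Ref. [5], discrimination of known states and state comparison, are images of each other under this exchange.

## IV. Unequal splittings

We return to an arbitrary family and prior, and try to improve the split comparator by deforming it.

Let $W_0=W_1\cap W_2$, and let $\Pi_i$ be the projector onto $W_i$. The projector $P_{n+m_1}\otimes\mathbb 1$ fixes $W_1$, and $\mathbb 1\otimes P_{n+m_2}$ fixes $W_2$. This has two consequences. First, $W_0\subset\operatorname{ran}E$, so $R=E-\Pi_0$ is a projector. Second, $\langle w_1|E|w_2\rangle=\langle w_1|w_2\rangle$ for all $w_i\in W_i$.

Suppose $m_1\ge1$. A vector in $W_2\cap\operatorname{ran}E$ is invariant under the permutations of $BC$ and under those of $AB_1$. These two sets of systems overlap, so the vector is invariant under all permutations. In particular it is fixed by $\Theta$, and so it lies in $W_1$. Thus

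$$W_2\cap\operatorname{ran}E=W_0\qquad(m_1\ge1), \tag{15}$$

and $W_0$ lies in the totally symmetric subspace. Likewise $W_1\cap\operatorname{ran}E=W_0$ if $m_2\ge1$.

For a Hermitian operator $H=RHR$ and real $t$, define

$$T_1=e^{tH}E\big|_{W_1},\qquad T_2=e^{-tH}E\big|_{W_2}. \tag{16}$$

These maps satisfy $\langle T_1w_1|T_2w_2\rangle=\langle w_1|w_2\rangle$. Assume that both are contractions. The assignments

$$\begin{aligned}w_1&\mapsto T_1w_1\oplus(\mathbb 1-T_1^\dagger T_1)^{1/2}w_1\oplus0,\\ w_2&\mapsto T_2w_2\oplus0\oplus(\mathbb 1-T_2^\dagger T_2)^{1/2}w_2\end{aligned}$$

preserve all inner products, so they define an isometry on $W_1+W_2$. Apply it, measure which of the three summands is occupied, and answer $?$, $1$ or $2$, respectively. This is a machine, and its inconclusive probability is

$$\begin{aligned}P(t)&=\tfrac12\operatorname{tr}\left(e^{2tH}E\sigma_1E+e^{-2tH}E\sigma_2E\right)\\&=P^{\rm sep}+t\operatorname{tr}H(\sigma_1-\sigma_2)+O(t^2).\end{aligned} \tag{17}$$

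If $m_1\ge1$, then $T_2$ is indeed a contraction for small $|t|$. It is the identity on $W_0$, and it maps $W_2\ominus W_0$ into $\operatorname{ran}R$, which is orthogonal to $W_0$. On $W_2\ominus W_0$ its norm is strictly below one at $t=0$, by Eq. (15). The same holds for $T_1$ if $m_2\ge1$.

We also need that $\bar\phi_h$ is strictly decreasing in $h$. Put $v=P_{n+h}\psi^n\chi^h$. Then $\phi_h=\|v\|^2$ and $\phi_{h+1}=\|P_{n+h+1}\,v\chi\|^2\le\phi_h$. Equality requires $v\chi$ to be permutation invariant, that is, $v=c\,\chi^{n+h}$. Taking inner products with $\chi^{n+h}$ and $\psi^{n+h}$ gives

$$c=\langle\chi|\psi\rangle^n,\qquad \langle\psi|\chi\rangle^h=c\,\langle\psi|\chi\rangle^{n+h}.$$

This is impossible when $0<|\langle\psi|\chi\rangle|<1$, and such pairs have positive prior probability.

Now let $m_1>m_2$, and choose $H=R$ and a small $t<0$. Then $T_2$ is a contraction by the argument above, and $T_1$ is one because $e^{tR}\le\mathbb 1$. The symmetry $\Theta$ gives $\operatorname{tr}\Pi_0\sigma_1=\operatorname{tr}\Pi_0\sigma_2$, so

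$$\operatorname{tr}R(\sigma_1-\sigma_2)=\bar\phi_{m_2}-\bar\phi_{m_1}>0. \tag{18}$$

Hence $P(t)<P^{\rm sep}$. The case $m_1<m_2$ is its mirror image. We have shown that *for every family and every prior with full support, no separable machine with $m_1\ne m_2$ is optimal. In particular, none is optimal when $m$ is odd.*

For uniformly distributed qubits the loss is explicit. The function $\bar\phi_h=[1+n/(h+1)]/(n+1)$ is convex in $h$, so the best splitting for odd $m$ is $(m\pm1)/2$. It gives

$$P^{\rm sep}-P^?=\frac{2n}{(n+1)(m+1)(m+2)(m+3)}. \tag{19}$$

For $n=m=1$ this is the difference between $7/8$, obtained with one swap test, and the optimal value $5/6$.

## V. General families

We finally ask whether the symmetry used in Sec. III is necessary. Call a prior *regular* if it has a continuous positive density with respect to the Fubini–Study volume on the smooth part of $X$.

We prove the following. *Let $\mu$ be regular. Suppose that a separable machine is optimal for a sequence of pairs $(n,m)$ with $n\to\infty$ and $m/n$ bounded away from zero and infinity. Then $X$ is symmetric and $\mu$ is uniform.*

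By Secs. II and IV, along this sequence $m=2h$ and the split comparator with $m_1=m_2=h$ is optimal. Both signs of $t$ are now allowed in Eq. (17), for every $H$. Hence

$$R(\sigma_1-\sigma_2)R=0. \tag{20}$$

Let $a=n+h$ and $v=x^ay^a$, with $x,y\in X$. We have $v=Rv+\Pi_0v$, and $\|\sqrt{\sigma_1}Rv\|=\|\sqrt{\sigma_2}Rv\|$ by Eq. (20). The triangle inequality gives

$$\left|\sqrt{F_1(x,y)}-\sqrt{F_2(x,y)}\right|\le2\|\Pi_0v\|\le2\|P_{\rm sym}v\|, \tag{21}$$

where $P_{\rm sym}$ projects onto the totally symmetric subspace. We will see that the right side is negligible, so that the identity $F_1=F_2$ of Sec. III must hold asymptotically.

Introduce Calabi's diastasis [17], $D(x,y)=-\ln|\langle x|y\rangle|^2$. From Eq. (2),

$$F_1(x,y)=\int d\mu(z)\,e^{-aD(x,z)-hD(y,z)}\int d\mu(z')\,e^{-nD(y,z')}, \tag{22}$$

and $F_2(x,y)=F_1(y,x)$. Put $L=n+m$, and pass to a subsequence along which $n/L\to s\in(0,1)$. Then $a/L\to(1+s)/2$ and $h/L\to(1-s)/2$. Define

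$$\Lambda_{xy}(z)=\frac{1+s}2D(x,z)+\frac{1-s}2D(y,z),\qquad \Phi(x,y)=\min_{z\in X}\Lambda_{xy}(z). \tag{23}$$

The $L$th root of the first integrand in Eq. (22) converges uniformly to $e^{-\Lambda_{xy}}$. As $\mu$ has full support, the $L$th root of the first integral tends to $e^{-\Phi(x,y)}$. That of the second tends to one. Thus $F_1=e^{-L\Phi(x,y)+o(L)}$ and $F_2=e^{-L\Phi(y,x)+o(L)}$.

To bound the right side of Eq. (21), write $P_{\rm sym}$ as $\binom{2a+d-1}{d-1}$ times the average of $[z^{2a}]$ over all of $\mathbb P(\mathcal H)$. Since $|\langle x|z\rangle\langle y|z\rangle|\le(1+|\langle x|y\rangle|)/2$, we get

$$\|P_{\rm sym}v\|^2\le e^{-L\Gamma+o(L)},\qquad \Gamma=-(1+s)\ln\frac{1+e^{-D/2}}2=\frac{1+s}4D+O(D^2), \tag{24}$$

with $D=D(x,y)$.

Now let $x$ and $y$ be distinct points near a smooth point $o$. Appendix B shows that $\Phi/D\to(1-s^2)/4$ as $x,y\to o$. This limit is smaller than $(1+s)/4$. Hence, in a neighborhood of $o$, the exponent $\Gamma$ exceeds both $\Phi(x,y)$ and $\Phi(y,x)$. Equation (21) then yields

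$$\frac{F_1(x,y)}{F_2(x,y)}\to1,\qquad\text{and therefore}\qquad\Phi(x,y)=\Phi(y,x). \tag{25}$$

The second relation constrains the geometry. In Appendix B we choose holomorphic coordinates $u$ around $o$ in which the Kähler potential is $|u|^2$, plus a quartic term, plus a quintic term $\kappa(u)$, plus higher orders. We find there that

$$\Phi(-u,u)-\Phi(u,-u)=-2s(1-s^2)^2\,\kappa(u)+O(|u|^6). \tag{26}$$

So $\kappa=0$, and the map $u\mapsto-u$ preserves the metric through third order. The covariant derivative of the Riemann tensor at $o$ depends only on these orders. It is a tensor of odd rank, so it vanishes. This holds at every smooth point of $X$.

We now use two classical theorems.

- By Cartan's theorem [15], if the Riemann tensor is parallel, then the local geodesic reflection at each point is an isometry. On a Kähler manifold it is also holomorphic, because the complex structure is parallel.
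- By Calabi's rigidity theorem [17], two holomorphic immersions of a connected manifold into $\mathbb P(\mathcal H)$ that induce the same metric differ by a unitary.

The reflection at each smooth point is therefore the restriction of a unitary. This unitary maps an open piece of $X$ into $X$, so it belongs to $G$. Two nearby smooth points are exchanged by the reflection at their midpoint, and hence the orbits of $G$ in the smooth part are open. The smooth part is connected, so it is a single orbit. It is then compact as well as dense, and so it is all of $X$. Thus $X$ is symmetric. (Locally symmetric Kähler submanifolds of projective space were classified in Ref. [18].)

It remains to determine the prior. Write $d\mu=f(z)\,dz$, where $dz$ is uniform, and let $F_1^0=F_2^0$ be the diagonal elements for the uniform prior. For nearby $x$ and $y$, the function $\Lambda_{xy}$ has a unique minimizer $z_{xy}$ (Appendix B). The two integrals in Eq. (22) concentrate at $z_{xy}$ and at $y$. Hence

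$$F_1/F_1^0\to f(z_{xy})f(y),\qquad F_2/F_2^0\to f(z_{yx})f(x),$$

and Eq. (25) gives

$$\frac{f(x)}{f(y)}=\frac{f(z_{xy})}{f(z_{yx})}. \tag{27}$$

By homogeneity, this holds for all pairs closer than some fixed $\delta>0$. Take $x$ as the origin in Eq. (B4). It shows that, for $\delta$ small enough, the distance from $z_{xy}$ to $z_{yx}$ is at most $(1+s)/2$ times the distance from $x$ to $y$. Iterating Eq. (27), we obtain pairs whose distance tends to zero while the ratio stays the same. Since $f$ is continuous and positive on the compact set $X$, the ratio is one. Thus $f$ is constant, which completes the proof.

Several natural problems are covered by this result. Bipartite states of Schmidt rank at most $r$ form a singular variety when $r$ exceeds one and is smaller than both local dimensions. The highest weight orbit in the adjoint representation of $SU(3)$ is homogeneous but not symmetric. Qubits with a nonuniform regular prior are a third example. In each case, separating the programs is strictly suboptimal for $m=2n$ and all large $n$.

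For a homogeneous family with its uniform prior, the first integral in Eq. (22) is proportional to the kernel of a product of two Berezin transforms. The identity $F_1=F_2$ says that they commute. This is well known on symmetric spaces, where the transforms are simultaneously diagonalized [19]. A related commutativity question for weighted Fock spaces on the plane is studied in Ref. [20].

## VI. Conclusions

We have determined when an optimal unambiguous programmable discriminator can work with its programs in separate places. The best separable machine always consists of two state comparisons, Eq. (4). For a family with a regular prior, it is globally optimal for all $n$ and all even $m$ if and only if the family is symmetric and the prior uniform. For odd $m$ it is never optimal.

The same analysis gives the optimal performance on every symmetric family, Eq. (12). It also explains the form of the qubit result (1): for even $m$, the optimal programmable discriminator is a pair of comparators, each of which receives half of the data.

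The converse in Sec. V is asymptotic, and it does not exclude coincidences at particular values of $n$ and $m$. We have also assumed pure states, programs of equal size and equal a priori probabilities. The cost of separating the programs in the minimum error approach, and for mixed states of low rank, remains open.

## Appendix A: Odd number of data copies

Here we prove Eq. (12) for all $m$, by showing that $P^?$ is a rational function of $m$ for fixed $n$. The family is symmetric and the prior uniform, and we may assume that $X$ spans $\mathcal H$.

Let $K$ be the stabilizer of the highest weight state $o$ in the identity component of $G$. The complexified Lie algebra of $G$ decomposes as $\mathfrak p^-\oplus\mathfrak k^{\mathbb C}\oplus\mathfrak p^+$, with $\mathfrak p^\pm$ abelian and $\mathfrak p^+o=0$ [15]. The vectors $\psi(z)=e^zo$, $z\in\mathfrak p^-$, form a chart of $X$.

We represent $v\in S_k$ by the polynomial $z\mapsto\langle v|\psi(z)^k\rangle$. This identifies $S_k$ antiunitarily with a space of polynomials $\mathcal P_k$, whose reproducing kernel is $\Delta(z,w)^k$, where $\Delta(z,w)=\langle\psi(w)|\psi(z)\rangle$. On this space $\mathfrak p^-$ acts by translations, and $K$ acts by linear substitutions times a character. Also $\mathcal P_n\subset\mathcal P_{n+m}$, because $1\in\mathcal P_m$.

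The Hua–Kostant–Schmid theorem [21] states that the polynomials on $\mathfrak p^-$ decompose under $K$ into pairwise inequivalent irreducible spaces $\mathcal Q_\nu$ of homogeneous polynomials. Fix an invariant inner product on each $\mathcal Q_\nu$, with reproducing kernel $\Delta_\nu$. Invariance gives the Faraut–Korányi expansion [21]

$$\Delta^k=\sum_\nu p_\nu(k)\,\Delta_\nu. \tag{A1}$$

Since $\Delta(0,0)=1$, the binomial series shows that each $p_\nu$ is a polynomial in $k$. The space $\mathcal P_k$ is the sum of the $\mathcal Q_\nu$ with $p_\nu(k)>0$. Its inner product on $\mathcal Q_\nu$ is the fixed one divided by $p_\nu(k)$.

Next we decompose $W_1\simeq\mathcal P_{n+m}\otimes\mathcal P_n$. In each irreducible component, the translation invariant vectors form an irreducible $K$-module that contains the lowest weight vector. The translation invariant vectors of $W_1$ are exactly the functions $g(z-w)$ with $g\in\mathcal P_n$. Indeed, setting $z=0$ shows that $g\in\mathcal P_n$ is necessary. Conversely, for such $g$ the function $g(z-w)$ lies in $\mathcal P_n$ in each variable.

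Hence $W_1$ is a sum of inequivalent irreducible representations $V_\nu$, one for each $\nu$ with $p_\nu(n)>0$, and so is $W_2$. This set of labels does not depend on $m$. The lowest weight of $V_\nu$ is that of $\mathcal Q_\nu$ minus $(2n+m)\lambda$. By Weyl's formula, $\dim V_\nu$ is a polynomial in $m$.

Let $v\in W_1$ be represented by $g(z-w)$, with $g\in\mathcal Q_\nu$. By Schur's lemma, $\Pi_2v$ is represented by a multiple of the same function:

$$\langle v|\psi(z)^n\psi(w)^{m+n}\rangle=\gamma_\nu\,g(z-w). \tag{A2}$$

Set $w=0$. Contracting the last $n$ systems of $v$ with $o^n$ leaves the vector of $S_{n+m}$ represented by $g$. The vector $P_{n+m}\psi(z)^no^m$ is represented by $\Delta(\cdot,z)^n$. The left side of Eq. (A2) is thus the inner product of these two polynomials in $\mathcal P_{n+m}$. By Eq. (A1),

$$\gamma_\nu=\frac{p_\nu(n)}{p_\nu(n+m)}. \tag{A3}$$

Projecting from $W_2$ back to $W_1$ gives the same factor, so $\Pi_1\Pi_2\Pi_1=\gamma_\nu^2$ on $V_\nu$. For qudits $p_\nu(k)=\binom k\nu$, and Eq. (A3) reproduces the known overlaps [5,22].

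Since $\sigma_i=\Pi_i/(d_nd_{n+m})$, the problem is an orthogonal sum of discriminations between two equally likely pure states of overlap $\gamma_\nu$ [8]. Each has optimal inconclusive probability $\gamma_\nu$ [1]. Hence

$$P^?=\frac1{d_nd_{n+m}}\sum_{\nu:\,p_\nu(n)>0}\dim V_\nu\,\frac{p_\nu(n)}{p_\nu(n+m)}. \tag{A4}$$

This is a rational function of $m$ whose denominators do not vanish at positive integers. By Sec. III it agrees with the rational function (12) at every even $m$. Therefore the two agree for all $m$.

## Appendix B: Expansion of the exponent

Here we derive the properties of $\Phi$ used in Sec. V. Near a smooth point $o$, the family consists of the rays of

$$\psi(u)=o+u+\xi(u).$$

The vector $u$ lies in the tangent space, regarded as a subspace orthogonal to $o$. The map $\xi=\xi_2+\xi_3+\cdots$ is holomorphic and takes values orthogonal to both $o$ and the tangent space, with $\xi_k$ homogeneous of degree $k$. We label points by their coordinates and put $\epsilon=|u|+|w|$.

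The function $\Omega(u,w)=\ln\langle\psi(w)|\psi(u)\rangle$ has the expansion

$$\begin{aligned}\Omega(u,w)={}&\langle w|u\rangle+\langle\xi_2(w)|\xi_2(u)\rangle-\tfrac12\langle w|u\rangle^2\\&+\langle\xi_2(w)|\xi_3(u)\rangle+\langle\xi_3(w)|\xi_2(u)\rangle+O(\epsilon^6).\end{aligned} \tag{B1}$$

The Kähler potential is $\Omega(u,u)$. It has no cubic term, and its quintic term is $\kappa(u)=2\operatorname{Re}\langle\xi_2(u)|\xi_3(u)\rangle$. The diastasis is

$$D(u,w)=\Omega(u,u)+\Omega(w,w)-\Omega(u,w)-\Omega(w,u). \tag{B2}$$

The difference $D-|u-w|^2$ starts at degree four and vanishes to second order on the diagonal. Thus $D=|u-w|^2[1+O(\epsilon^2)]$.

Let $x$ and $y$ have coordinates $u$ and $w$. Any minimizer $z$ of $\Lambda_{xy}$ satisfies $\Lambda_{xy}(z)\le\Lambda_{xy}(x)$, and hence $D(x,z)\le D(x,y)$. It therefore lies in the chart, with $|z|=O(\epsilon)$. In this region,

$$\Lambda_{xy}(z)=\left[\frac{1-s^2}4|u-w|^2+|z-z_0|^2\right][1+O(\epsilon^2)], \tag{B3}$$

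where $z_0=\frac{1+s}2u+\frac{1-s}2w$. This proves that $\Phi/D\to(1-s^2)/4$.

The terms of $\Lambda_{xy}$ beyond the quadratic ones have gradient $O(\epsilon^3)$ and Hessian $O(\epsilon^2)$ in $z$. So $\Lambda_{xy}$ is strictly convex near the origin, and its minimizer is unique. Moreover,

$$z_{xy}=z_0+O(\epsilon^3),\qquad\Phi(x,y)=\Lambda_{xy}(z_0)+O(\epsilon^6). \tag{B4}$$

Finally, take the points $-u$ and $u$, for which $z_0=-su$. For real $b$ and $c$, Eqs. (B1) and (B2) show that the quintic term of $D(bu,cu)$ is $(b^3-c^3)(b^2-c^2)\kappa(u)$. The quintic term of $\Phi(-u,u)$ is therefore

$$\left[\frac{1+s}2(s^3-1)+\frac{1-s}2(s^3+1)\right](1-s^2)\,\kappa(u)=-s(1-s^2)^2\,\kappa(u). \tag{B5}$$

The terms of lower degree are even in $u$. Subtracting the same expansion with $u$ replaced by $-u$ gives Eq. (26).
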